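# Sample Complexity of Distinguishing Cause from Confounded Cause

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Bhadane, Bhattacharyya, Kandasamy and Sun (2023) identify the causal structure of two correlated $k$-valued variables from a number of interventional samples sublinear in $k$. They assume that a causal edge and a hidden confounder never occur together. We determine how far their guarantees extend without this assumption.

Suppose that every edge or confounder present has strength at least $\varepsilon$ in total variation. The learner sees $m_1$ observational samples and then collects $m_2$ interventional samples in $d$ rounds. For large $k$ and $\varepsilon\le 1/500$, no $m_2$ suffices unless $m_1=\Omega(k/\varepsilon^2)$. For every $d$, and every $m_1$ above this threshold by a polylogarithmic factor, we find the optimal $m_2$ up to polylogarithmic factors.

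For constant $\varepsilon$, ignoring such factors, the optimum is $k\,(k^3/m_1^2)^{1/d}$ when $k\le m_1\le k^{3/2}$. With about $k$ observations, the original problem needs at most $\sqrt k$ interventional samples. The extended problem needs $k^2$ in one round, $k^{3/2}$ in two, and $k$ with unlimited rounds. The $\sqrt k$ rate returns only at $m_1\approx k^2$.

## 1 Introduction

A treatment can affect an outcome and also share a hidden cause with it. Deciding whether this has happened is a main reason to compare an experiment with an observational study.

Acharya et al. (2023) studied the sample cost of choosing among three structures: $X\to Y$, $Y\to X$, and $X\leftarrow U\to Y$ with $U$ hidden. Two more acyclic structures can make $X$ and $Y$ dependent. We write $X\Rightarrow Y$ for the *confounded edge*
$$X:=f_X(U,N_X),\qquad Y:=f_Y(X,U,N_Y),$$
where $U,N_X,N_Y$ are independent and unobserved. The structure $Y\Rightarrow X$ is its mirror image.

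For three structures, the results of Acharya et al. have three attractive features. Observations are optional. The number of interventional samples is sublinear in the domain size $k$. And once observations are available, all the experiments can be planned at the same time.

We show that all three features fail for five structures, and we measure each failure up to logarithmic factors. The last failure produces a hierarchy. For constant $\varepsilon$, the least total number of samples with $d$ rounds of experiments is $\tilde\Theta(k^{1+1/(d+2)})$. Thus, for each fixed $d$, one more round saves a polynomial factor.

**Organization.** Sections 1.1–1.4 give the problem, the results, earlier work and the main ideas. Sections 2 and 3 treat the regime of few observations, where rounds matter. The appendices complete the other regimes.

### 1.1 Problem formulation

Both variables take values in $[k]$, and $U$ is unrestricted. Let $P[X,Y]$ be the observational distribution, and let $P_x[Y]$ be the law of $Y$ under $do(X=x)$.

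**Definition 1.** With $x\sim P[X]$, the *correlation*, *effect* and *confounding* are, respectively,
$$\rho=\mathbb E\,d_{\rm TV}(P[Y|x],P[Y]),\qquad \alpha=\mathbb E\,d_{\rm TV}(P_x[Y],P[Y]),\qquad \beta=\mathbb E\,d_{\rm TV}(P_x[Y],P[Y|x]).$$
Exchanging $X$ and $Y$ defines $\alpha'$ and $\beta'$.

Under $X\to Y$ we have $\alpha=\rho$ and $\beta=0$. If there is no edge from $X$ to $Y$, then $\alpha=0$.

**Definition 2.** In the problem $\mathrm{CSI}^+(k,\varepsilon)$, the model is promised to be one of the following:

- $X\to Y$, $Y\to X$ or $X\leftarrow U\to Y$, with $\rho\ge\varepsilon$;
- $X\Rightarrow Y$, with $\alpha,\beta\ge\varepsilon$;
- $Y\Rightarrow X$, with $\alpha',\beta'\ge\varepsilon$.

An algorithm must name the structure with probability at least $2/3$.

The first item alone is the problem $\mathrm{CSI}(k,\varepsilon)$ of Acharya et al.

A *$d$-round algorithm* first sees $m_1$ samples of $P[X,Y]$. In each of $d$ rounds it submits a list of interventions $do(X=x)$ or $do(Y=y)$, with repetitions allowed, and receives one independent sample for each. A list may depend on everything seen earlier. The lists have total length at most $m_2$. Setting $d=\infty$ allows full adaptivity.

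Throughout, $k$ exceeds an absolute constant and $\Lambda=\log_2(k/\varepsilon)$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants. A tilde hides a power of $\Lambda$ that does not depend on $d$.

### 1.2 Our results

Let $0<\varepsilon\le1/500$, and define
$$F_d(s,\varepsilon)=\frac{\sqrt k}{\varepsilon^2}+\frac{k}{\sqrt s\,\varepsilon^2}+\frac{k}{s\,\varepsilon^4}+\frac{k}{\varepsilon^4}\min\left\{\frac{k}{s^2},\Big(\frac{k}{s^2}\Big)^{1/d}\right\}.$$
Here $s$ stands for the number of observations per value of $X$.

**Too few observational samples.**

**Theorem 1.1.** *If $m_1\le ck/\varepsilon^2$, no algorithm solves $\mathrm{CSI}^+(k,\varepsilon)$, whatever $m_2$ and $d$ are.*

**The tradeoff above the threshold.** There is an absolute constant $C_0$ for which the next two theorems hold, for every $d\in\{1,2,\dots,\infty\}$.

**Theorem 1.2.** *If $m_1\ge k\Lambda^{C_0}/\varepsilon^2$, a $d$-round algorithm solves $\mathrm{CSI}^+(k,\varepsilon)$ with $m_2=\tilde O(F_d(m_1/k,\varepsilon))$.*

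**Theorem 1.3.** *If $m_1\ge k\Lambda^{C_0}/\varepsilon^2$, every $d$-round algorithm for $\mathrm{CSI}^+(k,\varepsilon)$ has $m_2\ge cF_d(m_1/k,\varepsilon)/\log^{10}k$.*

Both lower bounds hold even if the algorithm is told that $X$ is uniform and that the structure is $X\to Y$ or $X\Rightarrow Y$.

The table shows the optimal $m_2$ for constant $\varepsilon$. Logarithmic factors are omitted from the entries and the ranges.

| Observations $m_1$ | One round | $d$ rounds | Fully adaptive |
|---|---|---|---|
| below $k$ | impossible | impossible | impossible |
| $k$ to $k^{3/2}$ | $k^4/m_1^2$ | $k(k^3/m_1^2)^{1/d}$ | $k$ |
| $k^{3/2}$ to $k^{5/3}$ | $k^4/m_1^2$ | same | same |
| $k^{5/3}$ to $k^2$ | $k^{3/2}/\sqrt{m_1}$ | same | same |
| above $k^2$ | $\sqrt k$ | same | same |

Setting $m_1=m_2$ in the second row gives the total $\tilde\Theta(k^{1+1/(d+2)})$. For comparison, Acharya et al. solve the three-structure problem with $O(\sqrt k)$ interventional samples, in one round, throughout the last four rows.

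### 1.3 Related Work

The model and the question of trading $m_1$ against $m_2$ come from Acharya et al. (2023). We also use their method for detecting an edge. Acharya et al. (2018) test causal models on a known graph, and show that adaptivity does not in general reduce the number of interventions needed. Choo and Shiragur (2023) trade rounds against interventions in graphs with many vertices, without counting samples. Hussain et al. (2023) use trial data to falsify the assumptions of an observational study through moment conditions.

The best earlier bound we know for testing $\beta=0$ comes from closeness testing with unequal sample sizes (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). One draws each intervention from $P[X]$ and compares two distributions on $k^2$ points. For constant $\varepsilon$ and $m_1\ge Ck$, this takes $O(k+k^2/\sqrt{m_1}+k^4/m_1^2)$ interventional samples. The matching lower bounds concern passive sampling, so they do not constrain a learner who chooses its interventions.

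Testing a collection of distributions has been studied both with random indices and with chosen indices (Levi et al., 2013; Diakonikolas and Kane, 2016). Our problem compares a collection of the first kind with one of the second. Canonne and Gur (2018) prove a hierarchy of rounds for other property testing problems.

### 1.4 Our technique

Call each value $x$ a *row*, and write $p_x=P[Y|x]$ and $q_x=P_x[Y]$.

**Our algorithm.** We estimate a $\chi^2$-type distance between $p_x$ and $q_x$, as in Acharya et al. (2015). Its expensive term requires $1/q_x(y)$ only for symbols $y$ that are *repeated* among the observations of row $x$. The waiting time for $y$ under $do(X=x)$ estimates this quantity, which is the idea of inverse sampling (Haldane, 1945). We stop experimenting on a row once all its repeated symbols have appeared. With $d$ rounds we check at $d$ geometrically spaced times, and the overshoot costs a factor $(k/s^2)^{1/d}$.

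**Lower bound construction.** We perturb the light symbols of $p_x$ and leave those of $q_x$ unchanged, which creates slightly more observational repeats. Hiding such repeats behind heavy symbols is standard in closeness testing (Valiant, 2011).

A learner who chooses its experiments creates two further difficulties. It chooses how deeply to sample each row, so we need masking symbols at every scale. It also sees all $k$ rows of observations for free, so we cancel the observational signal by moment matching, using the duality with polynomial approximation (Wu and Yang, 2016).

The dependence on $d$ comes from a martingale: the posterior expected number of repeated light symbols in a row. To sample a row deeply in few rounds, the learner must commit to a large batch while this number is still small.

## 2 Few Observational Samples: Algorithm

We first consider rows with equally many observations.

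**Definition 3.** An *$(a,s,\varepsilon)$-instance*, with $0<\varepsilon\le1$, consists of $a\le k$ pairs $(p_x,q_x)$ of distributions on $[k]$. A tester receives $s$ samples from each $p_x$ and may request samples from any $q_x$. With probability at least $0.9$, it must answer "equal" if $p_x=q_x$ for all $x$, and "far" if the average of $d_{\rm TV}(p_x,q_x)$ is at least $\varepsilon$.

Fix a row $(p,q)$ with observations $Y_1,\dots,Y_s$. In an independent stream of samples from $q$, let $t_y$ be the index of the first occurrence of $y$, truncated at $k$. Put $\omega_y=\mathbb E t_y=\sum_{i=0}^{k-1}(1-q_y)^i$, and define
$$A=\sum_y p_y^2\omega_y,\qquad B=\sum_y p_yq_y\omega_y,\qquad G=\sum_y q_y^2\omega_y,$$
$$\hat A=\binom s2^{-1}\sum_{i<j}\mathbf 1\{Y_i=Y_j\}\,t_{Y_i}.$$
The product $q_y\omega_y$ is the probability that $y$ appears among $k$ samples of $q$. Hence $B,G\in[0,1]$.

**Lemma 1.** *We have $A-2B+G\ge2d_{\rm TV}(p,q)^2$. Moreover, $\mathbb E\hat A=A$ and $\mathbb E\hat A^2\lesssim kA/s^2+A^2$.*

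*Proof.* Since $(1-q_y)^k\le1/(1+kq_y)$, we have $1/\omega_y\le q_y+1/k$. By Cauchy–Schwarz,
$$A-2B+G=\sum_y(p_y-q_y)^2\omega_y\ge\tfrac12\|p-q\|_1^2.$$
Unbiasedness is immediate. Also, $\mathbb Et_y^2=\sum_{i<k}(2i+1)(1-q_y)^i\le2\omega_y^2$.

Expand $\hat A^2$ as an average over two index pairs.

- Identical pairs form an $O(s^{-2})$ fraction of the terms. Each contributes at most $2\sum p_y^2\omega_y^2\le2kA$.
- Pairs sharing one index form an $O(s^{-1})$ fraction. Each contributes at most $2\sum p_y^3\omega_y^2\le2A\sqrt{kA}$, because $(p_y\omega_y)^2\le kA$.
- Disjoint pairs contribute $\mathbb E(\sum p_y^2t_y)^2\le2A^2$, by Minkowski's inequality.

Finally, $A\sqrt{kA}/s\le kA/s^2+A^2$. ∎

**Algorithm 1** (for $2\le s\le\sqrt k$ and finite $d$).

1. Set $R=(k/s^2)^{1/d}$ and $n_j=\lceil s^2R^j\rceil$, so that $n_d=k$. Choose uniformly random sets $S$ and $S'$ of rows, of sizes $r=\lceil Ck/(s^2\varepsilon^4)\rceil$ and $r'=\lceil C/\varepsilon^4\rceil$.
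2. In round 1, request $k+1$ samples for each $x\in S'$. Let $\hat B_x$ indicate that the row's first observation occurs among the first $k$ samples. Let $\hat G_x$ indicate that the last sample does.
3. For each $x\in S$, start a separate stream with $n_1$ samples in round 1. In round $j\ge2$, extend it to length $n_j$ if some symbol repeated among the row's observations has not yet appeared. If a round would take the total for this step above $300Rs^2r$, stop and answer "far".
4. Answer "far" exactly when
$$V=\frac1r\sum_{x\in S}\hat A_x+\frac1{r'}\sum_{x\in S'}(\hat G_x-2\hat B_x)>\varepsilon^2.$$

**Proposition 1.** *For a large enough constant $C$, if $2\le s\le\sqrt k$ and $as^2\varepsilon^4\ge Ck$, Algorithm 1 solves $(a,s,\varepsilon)$-instances in $d$ rounds with $O(k\varepsilon^{-4}(k/s^2)^{1/d})$ requests.*

*Proof.* The hypotheses give $r'\le r\le a$. Unless it stops early, step 3 determines every $\hat A_x$.

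**Sample complexity.** The number of requests is at most $300Rs^2r+(k+1)r'=O(Rk/\varepsilon^4)$.

Consider step 3 without its stopping rule. If a row is extended to $n_j$ with $j\ge2$, then some repeated symbol has $t_y\ge n_{j-1}\ge n_j/(2R)$. So row $x$ costs at most $2R(s^2+\binom s2\hat A_x)$.

In the equal case $A_x=G_x\le1$, and the expected total is at most $3Rs^2r$. The algorithm therefore stops early with probability at most $0.01$. In the far case, stopping early gives the correct answer.

**Error analysis.** Put $c_x=\min\{1,4/A_x\}$, and let $V'\le V$ be the statistic with $c_x\hat A_x$ in place of $\hat A_x$. Lemma 1 gives $\mathbb E(c_x\hat A_x)^2\lesssim k/s^2$. Rows are sampled without replacement and have independent data, so
$$\operatorname{Var}V'\lesssim\frac{k}{s^2r}+\frac1{r'}.$$
For large $C$, this variance is at most $\varepsilon^4/100$.

In the equal case, $V=V'$ has mean zero. In the far case, every row satisfies
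$$c_xA_x-2B_x+G_x\ge2d_{\rm TV}(p_x,q_x)^2.$$
This is Lemma 1 when $c_x=1$, and otherwise the left side is at least $2$. Jensen's inequality gives $\mathbb EV'\ge2\varepsilon^2$. Chebyshev's inequality finishes both cases. ∎

For $d=\infty$ we use $\lceil\log_2k\rceil$ rounds, which makes $R\le2$. For larger $s$ we use the following result, proved in Appendix A.

**Proposition 2.** *If $as^2\varepsilon^4\ge k\Lambda^6$, then $(a,s,\varepsilon)$-instances can be solved in one round with $\tilde O(F_1(s,\varepsilon))$ requests.*

Since $F_1=F_d$ for $s\ge\sqrt k$, the two propositions together achieve $\tilde O(F_d(s,\varepsilon))$.

*Proof of Theorem 1.2.* Once $s\ge k/\varepsilon^4$, we have $F_d=\Theta(\sqrt k/\varepsilon^2)$. By discarding observations we may therefore assume $\log m_1=O(\Lambda)$.

**Testing $\beta=0$ against $\beta\ge\varepsilon$.** Let $n_x$ be the number of observations with $X=x$. The quantity $m_1^{-1}\sum_xn_xd_{\rm TV}(p_x,q_x)$ has mean $\beta$ and variance at most $\beta/m_1$. If $\beta\ge\varepsilon$, it is at least $\varepsilon/2$ with probability $0.99$.

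Condition on the observed values of $X$. Group the observed rows into $I=O(\Lambda)$ classes, where class $i$ contains the $a_i$ rows with $s_i\le n_x<2s_i$ and $s_i=2^i$. On the event above, some class has average distance at least
$$\varepsilon_i=\frac{m_1\varepsilon}{4Ia_is_i}.$$
We treat each nonempty class with $\varepsilon_i\le1$ as an $(a_i,s_i,\varepsilon_i)$-instance, and report confounding if any class is declared far.

Since $a_is_i\le m_1$ and $a_i\le k$,
$$\varepsilon_i\ge\frac{\varepsilon}{4I},\qquad s_i\varepsilon_i\ge\frac{m_1}{k}\cdot\frac{\varepsilon}{4I},\qquad a_is_i^2\varepsilon_i^4\ge\frac{m_1^2\varepsilon^4}{(4I)^4k}.\tag{1}$$
Split each row's observations into $O(\Lambda)$ equal parts, run the tester on the parts in parallel, and take a majority. This reduces the error per class to $1/(100I)$. For large $C_0$, the last inequality in (1) ensures that the propositions still apply.

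Every monomial in $F_d$ depends on $s$ and $\varepsilon$ as $s^{-b}\varepsilon^{-b'}$ with $0\le b\le b'\le4$. The first two inequalities in (1) therefore bound the total cost by $\tilde O(F_d(m_1/k,\varepsilon))$.

**Identifying the structure.** Appendix A tests $\alpha=0$ against $\alpha\ge\varepsilon$ in one round, with $\tilde O(\sqrt k/\varepsilon^2)$ requests and error at most $0.02$. Run the tests for $\alpha,\alpha',\beta,\beta'$ in parallel. Their cost bounds hold on every input.

The first two tests determine whether there is an edge and which way it points. If there is one, the corresponding test for $\beta$ or $\beta'$ determines whether it is confounded. Every test that we consult satisfies its promise, so a union bound completes the proof. ∎

## 3 Few Observational Samples: Hardness

For the lower bounds, set
$$L=\lceil100\ln k\rceil,\qquad\gamma=120\varepsilon\le\tfrac14,\qquad s=4m_1/k,\qquad\lambda=s/k,\qquad T=2Lm_2.$$
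The factor $4$ changes $F_d$ only by a constant. The hypothesis of Theorem 1.3 gives $s\ge L^2/\varepsilon^2$.

We use the following form of the Chernoff bound. For independent $\xi_y\in[0,b]$,
$$\Pr\Big[\sum\xi_y>2\,\mathbb E\sum\xi_y+bL\Big]\le e^{-L}\le k^{-100}.\tag{2}$$

### 3.1 Adaptive experiments on random tables

Reserve two values of $Y$ as *anchors*. Row $x$ gives weight $1$ to the anchor indexed by the parity of $x$, and weight $0$ to the other. Every remaining cell $(x,y)$ independently receives a pair of weights $(W,Z)$, with law $\mu_0$ or $\mu_1$ according to the hypothesis.

Let $p_x$ and $q_x$ be proportional to the $W$-weights and $Z$-weights of row $x$, anchors included. Let $X$ be uniform.

**Definition 4.** The pair $(\mu_0,\mu_1)$ is *admissible* if:

1. Under $\mu_0$, $W=Z$.
2. Under both laws, $0\le W,Z\le2/\min\{s,k\}$, both means are at most $2/k$, and $W/2\le Z\le2W$.
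3. Under $\mu_1$, each of the events $\{Z\ge\frac1{2k},\ W\ge(1+\frac\gamma2)Z\}$ and $\{Z\ge\frac1{2k},\ W\le(1-\frac\gamma2)Z\}$ has probability at least $1/4$.

**Lemma 2.** *For an admissible pair, with probability $1-o(1)$, the tables describe a valid instance of $X\to Y$ under $\mu_0$ and of $X\Rightarrow Y$ under $\mu_1$.*

*Proof.* Under $\mu_0$ we have $p_x=q_x$, so the tables come from an unconfounded edge.

Under $\mu_1$ we have $q_x\ge p_x/4\ge p_x/k$ pointwise. Let $U=(X^*,Y_1,\dots,Y_k)$ with $X^*$ uniform. Given $X^*$, draw $Y_x$ from $p_x$ if $x=X^*$, and from $(q_x-p_x/k)/(1-1/k)$ otherwise. Set $X:=X^*$ and $Y:=Y_X$. Then $P[Y|x]=p_x$ and $P_x[Y]=q_x$.

By (2), all row totals lie in $[1,6]$ with probability $1-o(1)$. Each anchor then has $P[Y]$-mass at least $1/18$, while each $q_x$ vanishes on one anchor. Thus $\alpha\ge1/18\ge\varepsilon$.

Under $\mu_1$, with probability $1-o(1)$, every row has at least $k/5$ cells of each kind in condition 3. Each of these two sets has $q_x$-mass at least $1/60$. Within a row, $p_x/q_x$ is a constant multiple of $W/Z$. If the constant is at least $1$, use the first set, and otherwise use the second. Either way, $d_{\rm TV}(p_x,q_x)\ge\gamma/120=\varepsilon$. ∎

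**The Poisson experiment.** Given its weights, a cell carries a count $N\sim\mathrm{Poi}(sW)$ and an independent Poisson process $M(\cdot)$ of rate $Z$. The learner first sees all the counts. In round $j$ it chooses times $u_x^j\ge u_x^{j-1}$, where $u_x^0=0$, and sees every process in row $x$ up to time $u_x^j$. Each time is $0$ or a power of two that is at least $1$. The final times $u_x$ must satisfy $\sum_xu_x\le T$.

This experiment simulates any $d$-round algorithm, with failure probability $o(1)$.

- To simulate observations, draw the values of $X$ uniformly. With probability $1-o(1)$, each row needs at most $s/2$ observations and has at least $s/2$ available.
- When the algorithm has requested $t\ge1$ samples in total from $q_x$, advance row $x$ to the first power of two that is at least $Lt$. The labels of the arrivals are independent samples of $q_x$. Row totals are at least $1$, so a shortage has probability at most $k\sum_{t\ge1}e^{-Lt/4}=o(1)$.
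- Interventions on $Y$ return uniform values of $X$ and need no data.

The anchors carry no information, so sums over cells omit them from now on.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript, including the learner's random seed. By Lemma 2 and Pinsker's inequality, a successful algorithm forces the KL divergence in each direction to be at least $1/5$.

Let $\ell_{xy}(u)$ be the likelihood ratio, $\mu_1$ against $\mu_0$, of one cell's data up to time $u$.

**Lemma 3.** *Given the transcript after any round, the cells are independent, and each has its conditional law given its own revealed data. If $\ell_{xy}(u_x)\ge1/2$ always holds, then*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_{x,y}(\ell_{xy}(u_x)-1)^2.$$
*The same statement holds with the hypotheses exchanged.*

*Proof.* Fix the seed. The event that the current times equal a given vector $(v_x)$ depends only on the data up to those times. This gives the first claim, and shows that the transcript has likelihood ratio $\prod\ell_{xy}(u_x)$.

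The first claim also gives $\ell_{xy}(u_x)=\mathbb E_0[\ell_{xy}(T)\mid\text{transcript}]$, which has mean $1$. Hence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0\sum_{x,y}\big(\ell_{xy}(u_x)-1-\ln\ell_{xy}(u_x)\big).$$
Finally, $t-1-\ln t\le(t-1)^2$ for $t\ge1/2$. ∎

Multiplying a Poisson mean $\nu\le1$ by $1\pm\gamma$, with a fair sign, gives the likelihood ratio $1+g_\nu(n)$ at count $n$, where
$$g_\nu(n)=\tfrac12(1+\gamma)^ne^{-\gamma\nu}+\tfrac12(1-\gamma)^ne^{\gamma\nu}-1\ \ge\ e^{-\gamma\nu}-1\ \ge\ -\tfrac12.$$
This is half a second difference of $t\mapsto(1+t)^ne^{-\nu t}$. Bounding the second derivative gives
$$|g_\nu(0)|\lesssim\varepsilon^2\nu^2,\qquad|g_\nu(1)|\lesssim\varepsilon^2\nu,\qquad|g_\nu(n)|\lesssim\varepsilon^2n^2(1+\gamma)^n\quad(n\ge2).\tag{3}$$

### 3.2 Lower Bound

Put $s_*=k^{2/3}\varepsilon^{-4/3}$. When $s\le\min\{k,s_*\}$, the last term of $F_d$ is the largest. The next proposition therefore proves Theorem 1.3 in this range. Appendix B treats the other ranges.

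**Proposition 3.** *If $L^2/\varepsilon^2\le s\le\min\{k,s_*\}$, every successful $d$-round algorithm has*
$$m_2\gtrsim\frac{k}{\varepsilon^4L^{10}}\min\left\{\frac k{s^2},\Big(\frac k{s^2}\Big)^{1/d}\right\}.$$

*Proof.* The right side is at most $k^2$, so we may assume $T\le k^3$. Each $u_x$ then has at most $L$ possible values. A fully adaptive algorithm uses at most $m_2$ rounds, so we may also take $d$ finite.

**A balancing measure.** For a function $f$ on $[0,2]$, let
$$\Delta f=\tfrac12f(\lambda+\gamma\lambda)+\tfrac12f(\lambda-\gamma\lambda)-f(\lambda).$$
Markov's inequality for polynomials states that $\|f'\|_\infty\le L^2\|f\|_\infty$ on this interval when $\deg f\le L$. Applying it twice gives $|\Delta f|\le\frac12\gamma^2\lambda^2L^4\|f\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,2]$ with
$$\int f\,d\sigma=\Delta f\quad(\deg f\le L),\qquad 0<\|\sigma\|\le\tfrac12\gamma^2\lambda^2L^4.$$
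Here $\|\sigma\|=|\sigma|([0,2])$. Taking $f=1$ shows that $\sigma$ has total mass zero.

**Construction.** Under $\mu_0$ we have $W=Z$, and a cell has one of the following types.

| Type | Probability | Weight |
|---|---|---|
| light | $1/2$ | $1/k$ |
| mask $i$, for each integer $i$ with $1\le2^i\le k/s$ | $2^{-i}/L$ | $2^i/k$ |
| balancing | $\lambda/4$ | $\xi/s$, with $\xi\sim\lvert\sigma\rvert/\lVert\sigma\rVert$ |
| empty | the remainder | $0$ |

The law $\mu_1$ differs in two ways. A light cell has $W=(1\pm\gamma)/k$, with a fair sign, and keeps $Z=1/k$. For balancing cells, we subtract $\sigma/2$ from the measure $\frac\lambda4|\sigma|/\|\sigma\|$ that governs $\xi$.

The second change has relative size
$$h=2\|\sigma\|/\lambda\lesssim H:=\varepsilon^2\lambda L^4.$$
The assumptions on $s$ give $1/k\le H\le k^{-1/3}L^4$. So $h\le1/2$, $\mu_1$ is a probability law, and the pair is admissible.

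Write $\delta(u)=\ell(u)-1$ for one cell. Let $\pi(u)$ and $\pi^{\rm b}(u)$ be the posterior probabilities, under $\mu_0$, that the cell is light and that it is balancing. Then
$$\delta(u)=\pi(u)g_\lambda(N)+b(u),\qquad|b(u)|\le h\,\pi^{\rm b}(u).\tag{4}$$
In particular $\ell(u)\ge1/2$, so Lemma 3 applies.

**Step 1: observations alone reveal almost nothing.** The two probabilities of $N=n$ differ by $\frac12(\Delta-\sigma)$ applied to $e^{-\xi}\xi^n/n!$. This functional has norm at most $2$ and vanishes on polynomials of degree at most $L$. Expanding in powers of $\xi$ and summing over $n$ gives
$$\mathbb E_0|\delta(0)|\le2\sum_{D>L}\frac{4^D}{D!}\le k^{-100}.\tag{5}$$

**Step 2: masks hide repeated light symbols.** We claim that
$$N\ge2\quad\Longrightarrow\quad\pi(u)\lesssim L\,(s+u)/k.\tag{6}$$
This is trivial if $s+u>k$. Otherwise, choose the mask with $k/(2(s+u))<2^i\le k/(s+u)$. A cell of weight $z$ has likelihood proportional to $z^{N+M(u)}e^{-(s+u)z}$. Comparing the light type with this mask gives
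$$\pi(u)\le\tfrac{eL}2\,2^{\,i(1-N-M(u))}\le eL(s+u)/k.$$

**Step 3: large counts are negligible.** Let $J=L$ if $\gamma\le1/L$, and $J=400$ otherwise. In the second case, $s\le s_*$ implies $\lambda\le k^{-1/4}$. In both cases, (3) gives $|g_\lambda(n)|\lesssim\varepsilon^2L^2$ for $n\le J$.

Put $e(u)=\pi(u)g_\lambda(N)\mathbf 1\{N>J\}$ and $\delta'=\delta-e$. Since $\pi^2\le\pi$,
$$\mathbb E_0e(u)^2\lesssim\sum_{n>J}\frac{n^4(2\lambda)^n}{n!}\lesssim k^{-100}.\tag{7}$$
Summed over all cells and all possible times, this is $o(1)$. It remains to bound $\mathbb E_0\sum\delta'_{xy}(u_x)^2$.

**Step 4: rows with $u\le s$.** By (3), (4) and (6), we have $|\delta'(u)|\lesssim H$ pointwise.

The event $\{N=n,M(u)=0\}$ is $\{N=n\}$ with $\{N=n,M(u)\ge1\}$ removed. Applying this to the difference of the two data laws yields
$$\mathbb E_0|\delta(u)|\le\mathbb E_0|\delta(0)|+2\,\mathbb E_0\big[|\delta(u)|\mathbf 1\{M(u)\ge1\}\big].$$
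Now $\Pr[M(u)\ge1]\le2u/k$. Using (5) and (7), we get
$$\mathbb E_0\delta'(u)^2\lesssim H\,\mathbb E_0|\delta'(u)|\lesssim H^2u/k+Hk^{-50}.$$
Thus rows with $u_x=0$ contribute $o(1)$ in total. For fixed $x$ and $1\le u\le s$, inequality (2) gives, except with probability $k^{-100}$,
$$\sum_y\delta'_{xy}(u)^2\lesssim LH^2u.\tag{8}$$

**Step 5: rows with $u>s$.** Define
$$\Psi_x(u)=\sum_y\pi_{xy}(u)\mathbf 1\{N_{xy}\ge2\}.$$
This is the posterior expected number of repeated light symbols in row $x$. By (3) and (4),
$$\delta'(u)^2\lesssim\varepsilon^4\lambda^4+\varepsilon^4\lambda^2\mathbf 1\{N=1\}+H^2\pi^{\rm b}(u)+\varepsilon^4L^4\pi(u)^2\mathbf 1\{N\ge2\}.$$
The row sums of $\mathbf 1\{N=1\}$ and $\pi^{\rm b}(u)$ have mean $O(s)$, and $k\lambda^4\le s\lambda^2$. By (2) and (6), except with probability $2k^{-100}$,
$$\sum_y\delta'_{xy}(u)^2\lesssim H^2s+\varepsilon^4L^5\min\{1,u/k\}\,\Psi_x(u).\tag{9}$$

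For every fixed $v\ge0$, we have $\mathbb E_0\Psi_x(v)\le k\lambda^2=s^2/k$. Its summands are bounded both by $1$ and by (6). So, with the same exceptional probability,
$$\Psi_x(v)\lesssim s^2/k+L\qquad\text{and}\qquad\Psi_x(v)\lesssim L^2\max\{s^2,v\}/k.\tag{10}$$

A union bound makes (8)–(10) hold for all rows and all possible times, except with probability $O(k^{-98})$. All sums considered below are always $O(k^5)$, so the exceptional event contributes $o(1)$ to their expectations. Lemma 3 now gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim o(1)+LH^2T+\varepsilon^4L^5Q,\qquad Q:=\mathbb E_0\sum_x\min\{1,u_x/k\}\Psi_x(u_x).\tag{11}$$

**Step 6: the cost of few rounds.** If $s^2\ge k$, the first bound in (10) gives $Q\lesssim Ls^2T/k^2+k^{-90}$.

Suppose instead that $s^2<k$. Define
$$w_x^j=\mathbf 1\{u_x^j>u_x^{j-1}\}\,\frac{u_x^j}{\max\{s^2,u_x^{j-1}\}}.$$
We claim that
$$\min\{1,u_x/k\}\le(s^2/k)^{1/d}\sum_{j=1}^dw_x^j.\tag{12}$$
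If $0<u_x\le s^2$, the last increase has $w_x^j=u_x/s^2$, and (12) follows. If $u_x>s^2$, the $d$ ratios $\max\{s^2,u_x^j\}/\max\{s^2,u_x^{j-1}\}$ have product $u_x/s^2$. Hence some $w_x^j$ is at least $(u_x/s^2)^{1/d}$, and the right side of (12) is at least $(u_x/k)^{1/d}\ge\min\{1,u_x/k\}$.

By Lemma 3, $\Psi_x(u_x^j)$ is the conditional expectation of a fixed random variable given the transcript after round $j$. It is therefore a martingale in $j$. The weight $w_x^j$ is chosen before the results of round $j$ are seen. With the second bound in (10), this gives
$$\mathbb E_0\sum_{x,j}w_x^j\Psi_x(u_x)=\mathbb E_0\sum_{x,j}w_x^j\Psi_x(u_x^{j-1})\lesssim\frac{L^2}k\,\mathbb E_0\sum_{x,j}\mathbf 1\{u_x^j>u_x^{j-1}\}u_x^j+k^{-90}.$$
The distinct positive times of a row are powers of two, so the last sum is at most $2T$. Thus $Q\lesssim L^2(s^2/k)^{1/d}T/k+k^{-90}$.

Substituting either bound on $Q$ into (11),
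$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim o(1)+\frac{\varepsilon^4L^9T}{k}\max\left\{\frac{s^2}k,\Big(\frac{s^2}k\Big)^{1/d}\right\}.$$
The left side is at least $1/5$ and $T=2Lm_2$, which proves the proposition. ∎

## 4 Discussion

Finding the direction of an edge and deciding whether it is confounded have very different costs. The first task compares an experiment with the marginal $P[Y]$, to which every observation contributes. The second compares it with $P[Y|x]$, which the learner cannot choose to sample. When observations are scarce, the evidence lies in a few repeated symbols, and additional rounds let the learner find them cheaply.

Our bounds leave polylogarithmic gaps, both in $m_2$ and in the threshold on $m_1$. Since the hard instance spreads its mass over logarithmically many scales, some logarithmic factors may be inherent. It would also be useful to know how the hierarchy of rounds changes when there are observed covariates that cannot be manipulated.

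## A One-Round Algorithms

**Lemma 4** (Diakonikolas and Kane, 2016). *Let $p,q$ be distributions on $K$ points and let $h\ge1$. One can distinguish $p=q$ from $d_{\rm TV}(p,q)\ge\tau$, with probability $2/3$, using $h$ samples from one distribution and $O(K/(\sqrt h\,\tau^2)+\sqrt K/\tau^2)$ further samples from each.*

Consequently, given $n\ge C\sqrt K/\tau^2$ samples of $p$, it suffices to take
$$O\left(\frac{\sqrt K}{\tau^2}+\frac K{\sqrt n\,\tau^2}+\frac{K^2}{n^2\tau^4}\right)\tag{13}$$
samples of $q$. To see this, suppose first that $n^3$ exceeds a large constant times $K^2/\tau^4$, and take $h=\lfloor n/2\rfloor$ samples from $p$. Otherwise take $h=\lceil CK^2/(n^2\tau^4)\rceil$ samples from $q$. The further samples then number at most $n=O(h)$.

We also use a simple form of the investment strategy of Levin (1985). Let $D\in[0,1]$ have mean at least $\varepsilon$, and let $\tau$ range over the powers of two in $[\varepsilon/4,1]$. Then
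$$D\le\varepsilon/2+\sum_\tau2\tau\mathbf 1\{D\ge\tau\},$$
so some $\tau$ has $\Pr[D\ge\tau]\gtrsim\varepsilon/(\tau\Lambda)$. Draw $O(\Lambda\tau/\varepsilon)$ independent copies of $D$ for each $\tau$. With probability $0.99$, some copy is at least its own $\tau$.

*Proof of Proposition 2.* Let $r=\lceil k\Lambda^6/(s^2\varepsilon^4)\rceil\le a$. A set $S$ of $r$ rows defines two distributions on $S\times[k]$, with masses $p_x(y)/r$ and $q_x(y)/r$. Their distance $D(S)$ is the average of the row distances. For uniformly random $S$, its mean is at least $\varepsilon$ in the far case.

For each $\tau$, draw $O(\Lambda\tau/\varepsilon)$ sets. Test each at distance $\tau$ by a majority of $O(\Lambda)$ runs of the closeness tester, with $K=rk$ and $n=\lfloor rs/\Lambda^2\rfloor$. The choice of $r$ ensures $n\ge C\sqrt K/\tau^2$. Answer "far" if any test does.

Within one test, the number of observations needed from a row is binomial with mean $O(s/\Lambda)$. It exceeds $s$ with probability at most $2^{-s}\le2^{-\Lambda^3}$. Different tests may reuse observations, since we combine them by a union bound. The total error is below $0.1$, and all requests can be made in advance.

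By (13), level $\tau$ costs
$$\tilde O\left(\frac\tau\varepsilon\Big(\frac{\sqrt{rk}}{\tau^2}+\frac{k\sqrt r}{\sqrt s\,\tau^2}+\frac{k^2}{s^2\tau^4}\Big)\right).$$
This is largest at the smallest $\tau$. Substituting for $r$ gives $\tilde O(F_1(s,\varepsilon)+(k/s)^{3/2}\varepsilon^{-4})$. The extra term is the geometric mean of the last two terms of $F_1$, so it is absorbed. ∎

**Testing for an edge.** We follow Acharya et al. (2023), with $\alpha$ in place of $\rho$. Apply the investment strategy to $D=d_{\rm TV}(P_x[Y],P[Y])$, taking the values $x$ from held-out observations. Compare each $P_x[Y]$ with $P[Y]$ by a majority of $O(\Lambda)$ runs of the closeness tester, with $K=k$ and $n=\lceil k/\varepsilon^2\rceil$. By (13), this takes $\tilde O(\sqrt k/\varepsilon^2)$ requests in one round. The error is at most $0.02$.

## B Hardness in the Remaining Regimes

We keep the notation of Section 3. If $s_*<s\le k$, then $F_d=\Theta(k/(\sqrt s\,\varepsilon^2))$. If $s>k$, then $F_d=\Theta(\sqrt k/\varepsilon^2+k/(s\varepsilon^4))$, and the second term matters only when $s\le\sqrt k/\varepsilon^2$. The three arguments below therefore complete the proof of Theorem 1.3.

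### B.1 Theorem 1.1 and the bound $\sqrt k/\varepsilon^2$

Split $K$ points into pairs, and give each pair the masses $(1\pm\gamma)/K$ in an independent random order. Paninski (2008) shows that distinguishing this random distribution from the uniform one requires $\Omega(\sqrt K/\gamma^2)$ samples.

Let $X$ be uniform. In each row, put mass $1/2$ on the row's anchor and spread the rest over $2\lfloor(k-2)/2\rfloor$ paired columns. Under $X\to Y$, this remaining mass is uniform. Consider two alternatives.

- **Perturb each $p_x$ independently and leave $q_x$ unchanged.** Interventions then carry no information. The observations pose Paninski's problem with $K=\Theta(k^2)$, so $m_1=\Omega(k/\varepsilon^2)$.
- **Apply one common perturbation to every $q_x$ and leave $p_x$ unchanged.** Observations then carry no information. The interventions pose Paninski's problem with $K=\Theta(k)$, so $m_2=\Omega(\sqrt k/\varepsilon^2)$.

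The model in the proof of Lemma 2 realizes both alternatives as $X\Rightarrow Y$. In each, $\beta=\gamma/4\ge\varepsilon$, and the anchors give $\alpha\ge1/6$ under both hypotheses. ∎

### B.2 The range $s_*<s\le k$

Here $s\ge k/(\sqrt s\,\varepsilon^2)$, so we may assume $T\le s$.

**Construction.** A cell is light with probability $1/2$, heavy with probability $\lambda/2$, and empty otherwise. Heavy cells have $W=Z=2/s$. Light cells have $W=1/k$, with $Z=1/k$ under $\mu_0$ and $Z=(1\pm\gamma)/k$ under $\mu_1$. This pair is admissible, and
$$\ell(u)-1=\pi(u)\,g_{u/k}(M(u)).$$

**Analysis.** If $M(u)\ge2$, comparison with the heavy type gives
$$\pi(u)\le e^4\lambda^{-1}(\lambda/2)^{N+M(u)}\lesssim\lambda2^{-M(u)}.$$
By (3), such a cell has $|\ell(u)-1|\lesssim\varepsilon^2\lambda$. Let $K_1$ count the cells with exactly one revealed arrival, and $K_2$ those with at least two. Lemma 3 and (3) give
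$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim\varepsilon^4\left(\frac{T^4}{k^3}+\frac{T^2}{k^2}\,\mathbb E_0K_1+\lambda^2\,\mathbb E_0K_2\right).$$

Condition on the weights, and reveal the requested time intervals one after another on a single clock of length at most $T$. Let $Z_*$ be the largest row total. Arrivals occur at rate at most $Z_*$. Arrivals in previously hit cells occur at rate at most $2/s$ times the number of arrivals so far.

The conditional means of $K_1$ and $K_2$ are therefore at most $Z_*T$ and $Z_*T^2/s$. By (2), $\mathbb E_0Z_*=O(1)$. Since $T\le s\le k$, the divergence is $O(\varepsilon^4sT^2/k^2)$. Hence $m_2\gtrsim k/(\sqrt s\,\varepsilon^2L)$. ∎

### B.3 The range $k<s\le\sqrt k/\varepsilon^2$

**Construction.** Let $W=(1+\gamma\theta)/k$ and $Z=(1+\gamma\theta')/k$, where $\theta,\theta'$ are fair signs. The signs are equal under $\mu_0$ and independent under $\mu_1$. This pair is admissible.

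**Analysis.** For one cell, let $\hat\theta$ and $\hat\theta'$ be the posterior means of its signs under $\mu_1$, given the transcript. Its likelihood ratio, $\mu_0$ against $\mu_1$, is $1+\hat\theta\hat\theta'$. Here
$$\hat\theta=\tanh(N\operatorname{artanh}\gamma-\lambda\gamma).$$

We have $\lambda>1$ and $\lambda\varepsilon^2\le k^{-1/2}$. Under either hypothesis, Poisson tail bounds give $|N-\lambda|\lesssim L\sqrt\lambda$ in all cells with probability $1-o(1)$. On this event $|\hat\theta|\le C\varepsilon L\sqrt\lambda\le1/2$.

Modify the learner to make no requests when this event fails, in which case every $\hat\theta'$ is zero. This changes its error by $o(1)$. Lemma 3, with the hypotheses exchanged, gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\varepsilon^2\lambda L^2\sum_{x,y}\mathbb E_1(\hat\theta'_{xy})^2.$$

Let $\mathbb P_\pm$ be the transcript laws under $\mu_1$ given $\theta'_{xy}=\pm1$. They differ only in the rate of one Poisson process, which is observed for time $u_x$. Therefore
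$$\mathbb E_1(\hat\theta'_{xy})^2=\frac12\int\frac{(d\mathbb P_+-d\mathbb P_-)^2}{d\mathbb P_++d\mathbb P_-}\le\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim\frac{\varepsilon^2}k\,\mathbb E_+u_x\le\frac{2\varepsilon^2}k\,\mathbb E_1u_x.$$
The first inequality passes through the squared Hellinger distance, and the second uses Wald's identity.

Summing over cells gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\varepsilon^4\lambda L^2T$. Hence $m_2\gtrsim k/(s\varepsilon^4L^3)$. ∎
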